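\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{An area law for the initial data of the\\ quasi-Grassmannian gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many orbitals the quasi-Grassmannian gradient flow of Wang and Zhou needs in order to find the first $N$ eigenfunctions of every Dirichlet operator $-\Delta+q$ on a bounded domain with $\|q\|_\infty\le B$ and $\lambda_{N+1}-\lambda_N\ge\gamma$. For fixed $N\ge2$, dimension $d\ge3$, large $B$ and $1\le\gamma\le cB/\log^2B$, the answer is $(B/\gamma)^{(d-1)/2}$, up to powers of $\log B$. The lower bound holds for all initial data that depend continuously on the potential. With fewer orbitals, there is a smooth potential for which the flow misses a direction of the target eigenspace at all times. If also $\gamma\ge CN^{2/d}$, the lower bound is proportional to $N$. The upper bound is attained by one initial datum, independent of the potential, whose error at time $t$ is at most $\exp(C\log^2B-\gamma t)$. These results give the cost of removing the assumption that the flow starts near the solution.
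\end{abstract}

\section{Introduction}

Electronic structure calculations require the lowest eigenfunctions of a Schr\"odinger operator, usually for many different potentials. Block methods compute them by evolving a family of functions, called orbitals, from an initial guess. A poor guess can lead such a method to an invariant subspace from which a wanted state is missing.

Wang and Zhou \cite{WZ} proposed the quasi-Grassmannian gradient flow for this eigenvalue problem. Their model removes one requirement on the initial guess, since orthogonality is recovered during the evolution. Their convergence theorem \cite[Theorem 4.9]{WZ} keeps a second requirement: the flow must start in a neighborhood of the eigenspace to be computed. The convergence theorem for its time discretization \cite{WZ2} is also local. For matrices the model is Oja's flow, and closeness can be relaxed to the condition that the initial data project onto the whole target eigenspace \cite{YHM,TO}. For a fixed operator this condition holds for almost all data, but it involves the unknown eigenfunctions.

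We study whether the condition can be guaranteed in advance, by a deterministic choice, for all potentials with $\|q\|_\infty\le B$ and a gap of at least $\gamma$ above the $N$th eigenvalue. For $N=1$, one positive function suffices. For general $N$, one can take all eigenfunctions of the Dirichlet Laplacian with eigenvalue at most $\mu_N+2B$, where $\mu_N$ is its $N$th eigenvalue. This uses about $B^{d/2}$ orbitals, one for each cell of side $B^{-1/2}$ in the domain. We show that for $d\ge3$ the true number is, up to logarithms, the number of such cells on the \emph{surface} of a cube of side $\gamma^{-1/2}$.

Our results are the following.
\begin{itemize}
\item We prove a lower bound for every initialization that is continuous in the potential. Let $d\ge3$, $N\ge2$, $B\ge3$ and $CN^{2/d}\le\gamma\le B/(C\log^2B)$. Theorem~\ref{thm:lower} shows that at least $cN(B/\gamma)^{(d-1)/2}(\log B)^{1-d}$ orbitals are needed, with constants that depend only on the domain.
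\item We construct one initial datum that works for the whole class. For fixed $N$, $B\ge3$ and $1\le\gamma\le B$, Theorem~\ref{thm:upper} gives a datum with $O\big((B/\gamma)^{(d-1)/2}(\log B)^{2d+1}\big)$ orbitals. It reaches accuracy $\varepsilon$ in time $O\big((\log^2B+\log\varepsilon^{-1})/\gamma\big)$.
\item For fixed $N\ge2$, $d\ge3$ and $1\le\gamma\le cB/\log^2B$, the two bounds agree up to powers of $\log B$ (Corollary~\ref{cor:law}). In this range, adapting the guess continuously to the potential saves at most a polylogarithmic factor.
\end{itemize}

Starting subspaces for block iterations have been studied for disordered potentials in \cite{AHP,AP}. Topological obstructions of the kind used here go back to Mairhuber's theorem \cite{Mair} and to the theory of $k$-regular maps, where dual Stiefel--Whitney classes give lower bounds \cite{CH}. Applied to $N$ moving wells, these arguments give bounds that do not grow with the depth of the potential. An obstruction for continuous models of ground states appears in \cite{HOMU}. Colin de Verdi\`ere \cite{CdV} thickened graphs to obtain second eigenvalues of any multiplicity when $d\ge3$, and Borsuk--Ulam arguments for vectors with connected positive support are central to \cite{LS,vdHP,KT}. To our knowledge, neither the growth of the number of orbitals with $B/\gamma$ nor a matching construction was known.

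The proofs borrow several further ideas. The lower bound uses the thick embedding of expanders due to Kolmogorov and Barzdin \cite{KB}; see also \cite{GG}. On the embedded graph we build a family of gapped potentials whose topological complexity is proportional to the number of vertices. The upper bound combines nested dissection \cite{George} with Vandermonde recovery of sparse vectors. It rests on a weighted inverse inequality for the eigenspace, which plays the role of the decay estimates in \cite{MP}, and on the sum-rule bound for localization \cite{SWM}.

Section~\ref{sec:pre} fixes the setting and reduces convergence of the flow to a condition on the initial data. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the initial datum. Section~\ref{sec:end} lists what remains open. All lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

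\subsection{Notation}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and we extend functions in $H_0^1(\Omega)$ by zero. For $U=(u_1,\dots,u_M)$ we set $U^\top U=((u_i,u_j))_{i,j}$, $U^\top v=((u_i,v))_i\in\R^M$ and $\|U\|^2=\tr U^\top U$. The Euclidean norm is $|\cdot|$.

For real $q\in L^\infty(\Omega)$, let $\cH_q=-\Delta+q$ on $\cD=\{u\in H_0^1(\Omega):\Delta u\in L^2(\Omega)\}$. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $v_1,v_2,\dots$. We consider the class
\[
\cQ_N(B,\gamma)=\{q\in L^\infty(\Omega):\ \|q\|_\infty\le B,\ \lambda_{N+1}-\lambda_N\ge\gamma\},\qquad\gamma>0.
\]
For $q$ in this class, $\cE_q=\spn\{v_1,\dots,v_N\}$ is the target eigenspace and $\cP_q$ is the orthogonal projection onto it.

\subsection{The flow and its initial data}

The quasi-Grassmannian gradient flow with $M$ orbitals is
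\begin{equation}\label{eq:flow}
\frac{\mathrm dU}{\mathrm dt}=-(\cH_q-\sigma)U+U\big(U^\top(\cH_q-\sigma)U\big),\qquad U(0)=U_0\in\cD^M.
\end{equation}
As in \cite{WZ}, the shift $\sigma$ is taken sufficiently large, so that $U_0^\top(\cH_q-\sigma)U_0\le0$. By \cite[Theorems 3.6 and 3.10]{WZ}, the solution is global and unique, and it equals $e^{-t\cH_q}U_0$ times an invertible $M\times M$ matrix. Hence
\begin{equation}\label{eq:span}
\spn\{U(t)\}=e^{-t\cH_q}\spn\{U_0\}.
\end{equation}
We measure the error by
\[
\err(t)=\max_{v\in\cE_q,\ \|v\|=1}\dist\big(v,\spn\{U(t)\}\big)\in[0,1].
\]
For $M=N$, the conclusion of \cite[Theorem 4.9]{WZ} implies $\err(t)\to0$.

\begin{lemma}\label{lem:overlap}
Let $q\in\cQ_N(B,\gamma)$ and $\omega=\min\{|U_0^\top v|:v\in\cE_q,\ \|v\|=1\}$. If $\omega=0$, then $\err(t)=1$ for all $t\ge0$. If $\omega>0$, then $\err(t)\le\omega^{-1}\|U_0\|e^{-\gamma t}$.
\end{lemma}

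See Appendix~\ref{app:overlap} for the proof.

An \emph{initialization rule} with $M$ orbitals is a map $\mathcal U:\cQ_N(B,\gamma)\to\cD^M$ that is continuous from the $L^\infty$ norm to the $L^2$ norm. No other restriction is placed on it. The rule \emph{succeeds} if, for every $q\in\cQ_N(B,\gamma)$, the flow started at $\mathcal U(q)$ satisfies $\err(t)\to0$. We write $M_{\rm cont}$ for the least number of orbitals of a successful rule, and $M_{\rm fix}$ for the least number of orbitals of a successful constant rule. Clearly $M_{\rm cont}\le M_{\rm fix}$.

\section{A lower bound on the number of orbitals}\label{sec:lower}

In this section $d\ge3$. We first turn separated probability measures into a gapped potential. We then construct a large family of such measures on an expander, and finally apply a characteristic class argument to this family.

\subsection{Potentials generated by measures}

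A probability measure $\nu$ on $\R^d$ has \emph{Poincar\'e constant} $\Theta$ if
\[
\inf_{c\in\R}\int(\phi-c)^2\dd\nu\le\Theta\int|\nabla\phi|^2\dd\nu
\]
for all smooth bounded $\phi$ with bounded gradient. Let $g$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, and let $g_h=h^{-d}g(\cdot/h)$. Every log-concave density has a finite Poincar\'e constant \cite{Bobkov}. If $C_g$ is that of $g$, then $g_h$ has Poincar\'e constant $C_gh^2$.

\begin{lemma}\label{lem:potential}
Let $\nu_1,\dots,\nu_N$ be probability measures with Poincar\'e constant $1/(4\gamma)$. Assume that their supports lie in $\Omega$, at distance at least $\delta$ from one another and from $\partial\Omega$. Let $h>0$ satisfy
\begin{equation}\label{eq:hcond}
C_gh^2\le\frac1{12\gamma},\qquad
\tau:=\int_{|x|\ge\delta/6}g_h\le\min\Big\{\frac12,\frac{\gamma\delta^2}{72N}\Big\}.
\end{equation}
Define
\[
\rho_i=\nu_i*g_h,\qquad\rho=\sum_{i=1}^N\rho_i,\qquad q=\frac{\Delta\sqrt\rho}{\sqrt\rho},\qquad\xi_i=\frac{\rho_i}{\sqrt\rho}\Big|_\Omega .
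\]
Then $q$ is smooth, $\|q\|_\infty\le dh^{-2}$, $0\le\lambda_1\le\lambda_N\le\gamma$ and $\lambda_{N+1}\ge3\gamma$. Moreover, $\cP_q\xi_1,\dots,\cP_q\xi_N$ form a basis of $\cE_q$.
\end{lemma}

The proof is in Appendix~\ref{app:potential}.

\subsection{Measures on an expander}

Fix $D=10^4$. By Friedman's theorem \cite{Friedman}, for every sufficiently large $K$ there is a simple $D$-regular graph on $K$ vertices whose adjacency eigenvalues, other than the largest one, have modulus at most $2\sqrt{D-1}+1\le D/40$. Let $n$ be a large multiple of $2D$, and let $\Gamma$ be such a graph with $K=n^{d-1}/D$ vertices.

The first lemma is a form of the Kolmogorov--Barzdin embedding \cite{KB,GG}. We also need a bound on the lengths of the paths, so Appendix~\ref{app:routing} gives a proof by permutation routing in the manner of \cite{Benes}.

\begin{lemma}\label{lem:routing}
There is $C_1\ge1$, depending only on $d$, with the following property. There are points $x_v\in[0,1]^d$ for the vertices $v$ of $\Gamma$, and $C_1$-Lipschitz paths $p_e:[0,1]\to[0,1]^d$ from $x_v$ to $x_{v'}$ for the edges $e=vv'$. If two edges have no common vertex, their paths are at distance at least $1/(C_1n)$.
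\end{lemma}

Call a nonempty set $S$ of vertices a \emph{core} if every vertex of $S$ has at least $D/10$ neighbors in $S$. A union of cores is a core. Thus a set that contains a core contains a largest one.

\begin{lemma}\label{lem:core}
Every set of at least $K/4$ vertices contains a core. Every core $S$ satisfies $|S|\ge3K/40$ and
\[
\sum_{v\in S}(z_v-\bar z_S)^2\le\sum_{e=vv'\subset S}(z_v-z_{v'})^2\qquad\text{for all }z\in\R^S,
\]
where $\bar z_S$ is the mean of $z$ over $S$.
\end{lemma}

Let $\mu_e$ be the image of Lebesgue measure on $[0,1]$ under $p_e$. Let $\mathcal Y$ be the set of $y\in[-1,1]^K$ with at least $K/4$ coordinates equal to $1$ and at least $K/4$ equal to $-1$. For $y\in\mathcal Y$ define
\[
b_e(y)=\max_{\text{cores }S\supset e}\ \min_{v\in S}\ \max\{y_v,0\},\qquad
\nu_y=\frac{\sum_eb_e(y)\mu_e}{\sum_eb_e(y)} .
\]
The weights $b_e$ are continuous in $y$. By Lemma~\ref{lem:core}, some of them equal $1$, so $\nu_y$ is well defined.

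\begin{lemma}\label{lem:measures}
For $y\in\mathcal Y$, the measure $\nu_y$ has Poincar\'e constant $32DC_1^2$, and the supports of $\nu_y$ and $\nu_{-y}$ are at distance at least $1/(C_1n)$. Moreover, for $r=\lfloor K/4\rfloor-1$ there is a continuous odd map $S^r\to\mathcal Y$.
\end{lemma}

Lemmas~\ref{lem:core} and \ref{lem:measures} are proved in Appendices~\ref{app:core} and \ref{app:measures}.

\subsection{Failure of initialization rules}

\begin{theorem}\label{thm:lower}
Let $d\ge3$. There are constants $c,C>0$, depending only on $\Omega$, with the following property. Suppose that $N\ge2$, $B\ge3$,
\[
CN^{2/d}\le\gamma\le\frac{B}{C\log^2B},\qquad\text{and}\qquad
M<c\,N\,\frac{(B/\gamma)^{(d-1)/2}}{(\log B)^{d-1}} .
\]
Then for every initialization rule $\mathcal U$ with $M$ orbitals there is $q\in\cQ_N(B,\gamma)\cap C^\infty(\overline\Omega)$ such that the flow started at $\mathcal U(q)$ has $\err(t)=1$ for all $t\ge0$.
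\end{theorem}

\begin{proof}
We begin with the choice of scales. Define $a$ by $32DC_1^2a^2=1/(4\gamma)$, and put
\[
h=\sqrt{d/B},\qquad\delta=\frac{a}{C_1n},
\]
where $n$ is the largest multiple of $2D$ for which $\delta/(12h)\ge(d+2)\log B$. For large $C$, the number $n$ is comparable to $\sqrt{B/\gamma}/\log B$ and is large enough for $\Gamma$ to exist.

The first condition in \eqref{eq:hcond} holds for large $C$. For the second, the exponential decay of $g$ gives $\tau\le C'e^{-\delta/(12h)}\le C'B^{-d-2}$. Since $N\le B^{d/2}$ and $n^2\le B$, we also have
\[
\frac{\gamma\delta^2}{72N}=\frac{c'}{Nn^2}\ge c'B^{-d/2-1}.
\]
Here $c'$ and $C'$ depend only on $d$. The hypotheses force $B\ge C$, so \eqref{eq:hcond} holds for large $C$.

Next we construct the potentials. Let $k=\lfloor N/2\rfloor$. Since $\gamma\ge CN^{2/d}$, we can place $k+1$ cubes of side $a$ in $\Omega$, at distance at least $a$ from one another and from $\partial\Omega$. Let $y:S^r\to\mathcal Y$ be the odd map of Lemma~\ref{lem:measures}. For $\zeta=(\zeta_1,\dots,\zeta_k)\in(S^r)^k$, place in the $j$th cube the rescaled copies $\nu_j^+$ and $\nu_j^-$ of $\nu_{y(\zeta_j)}$ and $\nu_{-y(\zeta_j)}$. If $N$ is odd, add a fixed point mass in the last cube.

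Rescaling multiplies Poincar\'e constants by $a^2$, so these $N$ measures satisfy the hypotheses of Lemma~\ref{lem:potential}. We obtain smooth potentials $q_\zeta\in\cQ_N(B,\gamma)$, and functions $\xi_j^\pm$ corresponding to $\nu_j^\pm$. The densities are combinations, with continuous coefficients, of finitely many fixed smooth positive functions. Hence $q_\zeta\in L^\infty(\Omega)$ and $\xi_j^\pm\in L^2(\Omega)$ depend continuously on $\zeta$. So does $\cP_{q_\zeta}$, which is the Riesz projection for a fixed contour.

Replacing $\zeta_j$ by $-\zeta_j$ exchanges $\nu_j^+$ and $\nu_j^-$, and leaves $q_\zeta$ unchanged. By Lemma~\ref{lem:potential}, the functions
\[
u_j(\zeta)=\cP_{q_\zeta}(\xi_j^+-\xi_j^-)\in\cE_{q_\zeta},\qquad1\le j\le k,
\]
are linearly independent. Each $u_j$ is odd in $\zeta_j$ and even in the other variables.

Suppose that none of the potentials $q_\zeta$ has the property in the theorem. By Lemma~\ref{lem:overlap}, the map $v\mapsto\mathcal U(q_\zeta)^\top v$ is then injective on $\cE_{q_\zeta}$ for every $\zeta$. The vectors
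\[
F_j(\zeta)=\mathcal U(q_\zeta)^\top u_j(\zeta)\in\R^M
\]
are therefore continuous and linearly independent, with the same parities as the $u_j$. They span a subbundle of the trivial bundle of rank $M$ over $(\R\mathrm P^r)^k$. This subbundle is isomorphic to $\mathcal L_1\oplus\dots\oplus\mathcal L_k$, where $\mathcal L_j$ is the tautological line bundle of the $j$th factor.

Its orthogonal complement has rank $M-k$. By the Whitney product formula \cite[Section 4]{MS}, the total Stiefel--Whitney class of the complement is
\[
\prod_{j=1}^k(1+w_j)^{-1}=\prod_{j=1}^k(1+w_j+\dots+w_j^r)
\quad\text{in }\ \mathbb Z_2[w_1,\dots,w_k]/(w_1^{r+1},\dots,w_k^{r+1}).
\]
The component of degree $kr$ is $w_1^r\cdots w_k^r\ne0$. Hence $M-k\ge kr$, that is,
\[
M\ge\lfloor N/2\rfloor\lfloor K/4\rfloor\ge\frac{Nn^{d-1}}{24D}.
\]
For small $c$, this contradicts the assumption on $M$.
\end{proof}

\begin{remark}
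Suppose that $U_0^\top(\cH_q-\sigma)U_0<0$. By \cite[Theorems 4.3 and 4.6]{WZ}, the orthogonality error and the gradient decay exponentially, also for the potential in Theorem~\ref{thm:lower}. Neither quantity detects the failure. Taking $t=0$ shows in addition that no continuous map can return so few functions whose span approximates $\cE_q$, with error less than $1$, for all $q\in\cQ_N(B,\gamma)$.
\end{remark}

\section{A universal initial datum}\label{sec:upper}

In this section $d\ge1$, $B\ge3$ and $1\le\gamma\le B$. Constants depend only on $\Omega$ and $N$. We set $s=B^{-1/2}$, and we note that $|\lambda_j|\le CB$ for $j\le N$ and $q\in\cQ_N(B,\gamma)$.

\subsection{Structure of the target eigenspace}

Tile $\R^d$ by the cubes of the lattice $h\mathbb Z^d$, which we call \emph{cells}. Here $h=\theta s$, and $1/\theta$ is a large integer fixed in Lemma~\ref{lem:inverse}. Let $\Pi$ be the $L^2$ projection onto functions that are constant on cells. For a nonempty closed set $Z\subset\R^d$, define
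\[
\|u\|_Z^2=\int_{\R^d}|u|^2e^{-\dist(x,Z)/s}\dd x .
\]
The first lemma shows that an element of $\cE_q$ is small near $Z$ whenever its cell averages are small there.

\begin{lemma}\label{lem:inverse}
There are constants $C$ and $\theta$ such that, for all $q\in\cQ_N(B,\gamma)$, all $u\in\cE_q$ and all $Z$,
\[
s^2\|\cH_qu\|_Z+s\|\nabla u\|_Z\le C\|u\|_Z,\qquad\|u\|_Z\le2\|\Pi u\|_Z .
\]
\end{lemma}

The second lemma says that a function in $\cE_q$ that is small near a family of hyperplanes is concentrated in at most $N$ of the slabs between them.

\begin{lemma}\label{lem:split}
Let $Z$ be a union of equally spaced parallel hyperplanes, with spacing at least $2s$. Let $q\in\cQ_N(B,\gamma)$ and $u\in\cE_q$. Then $\|u\|_{L^2(S)}\le CB^N\|u\|_Z$ for all but at most $N$ of the components $S$ of $\R^d\setminus Z$.
\end{lemma}

The third lemma identifies $\gamma^{-1/2}$ as the length scale of the eigenspace.

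\begin{lemma}\label{lem:local}
For $q\in\cQ_N(B,\gamma)$ there is a union $A$ of at most $2\cdot3^dN$ cubes of side $C\gamma^{-1/2}$ with the following property. If $A_L=\{x:\dist(x,A)\le L\gamma^{-1/2}\}$, then
\[
\|u\|_{L^2(\Omega\setminus A_L)}\le2e^{-L/4}\|u\|\qquad\text{for all }u\in\cE_q\text{ and }L\ge0 .
\]
\end{lemma}

Appendices~\ref{app:inverse}--\ref{app:local} contain the three proofs.

\subsection{Uniform convergence}

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and $N\ge1$. There is a constant $C$, depending only on $\Omega$ and $N$, with the following property. For $B\ge3$ and $1\le\gamma\le B$, there is $U_0\in C_c^\infty(\Omega)^M$ with $0<U_0^\top U_0\le I_M$ and
\[
M\le C\,(B/\gamma)^{(d-1)/2}(\log B)^{2d+1},
\]
such that for every $q\in\cQ_N(B,\gamma)$ the solution of \eqref{eq:flow} satisfies
\[
\err(t)\le\exp\big(C\log^2B-\gamma t\big),\qquad t\ge0 .
\]
\end{theorem}

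\begin{proof}
Let $L\ge1$ be an integer, to be chosen at the end. None of the constants below depends on $L$.

We first divide space into \emph{layers} $Y_k=\{|x_d-2kLs|\le Ls\}$, $k\in\mathbb Z$. Each layer is a union of cells. Let $J$ be the least positive integer with $2^J-1\ge s^{-1}\operatorname{diam}\Omega$, so that $J\le C\log B$. After a translation, $\Omega$ lies in the interior of $Y_1\cup\dots\cup Y_{2^J-1}$.

For $0\le\ell\le J$, let $W_\ell$ be the union of the layers $Y_k$ with $k\in2^{J-\ell}\mathbb Z$, and let $Z_\ell$ be the union of their midplanes. Then $W_0\cap\Omega=\emptyset$ and $W_J=\R^d$. For $1\le\ell\le J$, a layer has \emph{level} $\ell$ if it belongs to $W_\ell$ but not to $W_{\ell-1}$. For $\ell<J$, each component of $\R^d\setminus Z_\ell$ contains exactly one layer of level $\ell+1$.

Let $R$ be the least multiple of $h$ with $R\ge L\gamma^{-1/2}$. Since $\gamma\le B$, we have $R\le2L\gamma^{-1/2}$. Cut the layers into \emph{boxes} of size $R\times\dots\times R\times2Ls$ that are unions of cells. Every box consists of the same number
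\[
I\le C(B/\gamma)^{(d-1)/2}L^d
\]
of cells. By Lemma~\ref{lem:local}, the set $A_L$ meets at most $N_0$ boxes in any one layer, where $N_0$ is a constant. Put $N_1=NN_0$.

Number the boxes that meet $\Omega$ by $b=1,\dots,T$. Then $T\le CB^{d/2}$. Let $t_b=b/T$, and let $\mathbf 1_{b,\iota}$ be the indicator of the $\iota$th cell of box $b$. Define $F$ to be the family of restrictions to $\Omega$ of the functions
\begin{equation}\label{eq:datum}
f_{\ell,i,\iota}=h^{-d/2}\sum_{b\text{ of level }\ell}t_b^{\,i}\,\mathbf 1_{b,\iota},
\qquad1\le\ell\le J,\quad0\le i<N_1,\quad1\le\iota\le I .
\end{equation}
It has $M=JN_1I$ members and does not depend on $q$.

Now let $q\in\cQ_N(B,\gamma)$ and $u\in\cE_q$ with $\|u\|=1$. We bound $|F^\top u|$ from below. Set
\[
X_b=\big(h^{-d/2}(u,\mathbf 1_{b,\iota})\big)_{\iota=1}^I,\qquad
\epsilon_\ell=\|\Pi u\|_{L^2(W_\ell)},\qquad\eta=|F^\top u|+e^{-L/4}.
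\]
Then $|X_b|=\|\Pi u\|_{L^2(b)}\le\|u\|_{L^2(b)}$ and $\epsilon_0=0$. Lemma~\ref{lem:inverse} with $Z=\R^d$ gives $\epsilon_J\ge1/2$. We claim that
\begin{equation}\label{eq:step}
\epsilon_{\ell+1}\le B^{C}(\epsilon_\ell+\eta),\qquad0\le\ell<J.
\end{equation}

Outside $W_\ell$, the distance to $Z_\ell$ is at least $Ls$. Lemma~\ref{lem:inverse} therefore gives
\[
\|u\|_{Z_\ell}\le2\|\Pi u\|_{Z_\ell}\le2\epsilon_\ell+2e^{-L/2}.
\]
Apply Lemma~\ref{lem:split} with $Z=Z_\ell$. Let $\mathcal T$ be the set of boxes of level $\ell+1$ that lie in one of its exceptional slabs and meet $A_L$. Then $|\mathcal T|\le N_1$. By Lemmas~\ref{lem:split} and \ref{lem:local}, every other box of level $\ell+1$ satisfies
\begin{equation}\label{eq:good}
|X_b|\le CB^N(\epsilon_\ell+\eta).
\end{equation}

For $b\in\mathcal T$, let $p(t)=\sum_{i<N_1}c_it^i$ be the Lagrange polynomial that equals $1$ at $t_b$ and vanishes at the other nodes of $\mathcal T$. The nodes lie in $[0,1]$ and are $1/T$-separated, so $\sum_i|c_i|\le(2T)^{N_1}$. By \eqref{eq:datum},
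\[
X_b=\sum_{i<N_1}c_i\big((u,f_{\ell+1,i,\iota})\big)_{\iota=1}^I
-\sum_{\substack{b'\text{ of level }\ell+1\\ b'\notin\mathcal T}}p(t_{b'})X_{b'} .
\]
Together with \eqref{eq:good}, this yields
\[
|X_b|\le(2T)^{N_1}\big(\eta+CTB^N(\epsilon_\ell+\eta)\big).
\]
Since $\epsilon_{\ell+1}^2=\epsilon_\ell^2+\sum_{b\text{ of level }\ell+1}|X_b|^2$ and $T\le CB^{d/2}$, the claim \eqref{eq:step} follows.

Iterating \eqref{eq:step}, we obtain
\[
\tfrac12\le\epsilon_J\le(2B^C)^J\eta\le e^{C_2\log^2B}\eta
\]
for a constant $C_2$. Choose $L=\lceil4C_2\log^2B\rceil+6$. Then $e^{-L/4}\le\frac14e^{-C_2\log^2B}$, and hence
\[
|F^\top u|\ge\tfrac14e^{-C_2\log^2B}.
\]
With this $L$, the number $M=JN_1I$ obeys the stated bound, and $\|F\|^2\le MT\le B^C$.

Finally, choose $U_0\in C_c^\infty(\Omega)^M$ with linearly independent components and $\|U_0-F\|\le\frac18e^{-C_2\log^2B}$. Then $\omega\ge\frac18e^{-C_2\log^2B}$ for every $q\in\cQ_N(B,\gamma)$, and Lemma~\ref{lem:overlap} gives the error bound. Multiplying $U_0$ by a small positive number gives $U_0^\top U_0\le I_M$ and does not change $\err(t)$.
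\end{proof}

\begin{corollary}\label{cor:law}
Let $d\ge3$ and $N\ge2$. There are constants $c,C>0$, depending only on $\Omega$ and $N$, such that for $B\ge3$ and $1\le\gamma\le cB/\log^2B$,
\[
c\,\frac{(B/\gamma)^{(d-1)/2}}{(\log B)^{d-1}}\le M_{\rm cont}\le M_{\rm fix}\le C\,(B/\gamma)^{(d-1)/2}(\log B)^{2d+1}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $C_0$ be the constant $C$ of Theorem~\ref{thm:lower}, and set $\gamma'=\max\{\gamma,C_0N^{2/d}\}$. Then $\gamma'/\gamma$ is bounded and $\cQ_N(B,\gamma')\subset\cQ_N(B,\gamma)$. For small $c$, Theorem~\ref{thm:lower} applies to the restriction of any rule to $\cQ_N(B,\gamma')$.
\end{proof}

For example, in three dimensions the number of orbitals is $B/\gamma$, up to powers of $\log B$.

\section{Concluding remarks}\label{sec:end}

The quasi-Grassmannian gradient flow needs no orthogonality of its initial data. We have shown that the remaining locality assumption can be removed for a whole class of gapped potentials, at the cost of extra orbitals. For fixed $N\ge2$, $d\ge3$ and the range of gaps in Corollary~\ref{cor:law}, the cost is $(B/\gamma)^{(d-1)/2}$ orbitals up to powers of $\log B$.

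These are worst-case statements about continuous deterministic initializations. They do not restrict random initial data, which are only required to work with high probability for each given potential. The lower bound uses $d\ge3$ to embed an expander, and we make no claim that Theorem~\ref{thm:upper} is sharp for $d\le2$. We have also not determined the exact power of $\log B$, or whether the upper bound can be made linear in $N$.

\appendix
\section{Detailed proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

The operator $e^{t\cH_q}$ is well defined and invertible on $\cE_q$. If $0\ne v\in\cE_q$ and $U_0^\top v=0$, then \eqref{eq:span} shows that the nonzero function $e^{t\cH_q}v\in\cE_q$ is orthogonal to $\spn\{U(t)\}$. Hence $\err(t)=1$.

Now let $\omega>0$, and let $v\in\cE_q$ with $\|v\|=1$. The adjoint of the map $\cP_qU_0:\R^M\to\cE_q$ is bounded below by $\omega$. So there is $a\in\R^M$ with $\cP_qU_0a=e^{t\cH_q}v$ and $|a|\le\omega^{-1}e^{\lambda_Nt}$. Then
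\[
\|e^{-t\cH_q}U_0a-v\|=\|e^{-t\cH_q}(\mathcal I-\cP_q)U_0a\|\le e^{-\lambda_{N+1}t}\|U_0\|\,|a|\le\omega^{-1}\|U_0\|e^{-\gamma t}.
\]
By \eqref{eq:span}, this proves the second assertion.\qed

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

Direct differentiation gives $|\nabla g|\le g$ and $|\Delta g|\le dg$. Thus $|\nabla\rho|\le h^{-1}\rho$ and $|\Delta\rho|\le dh^{-2}\rho$, and
\[
|q|=\Big|\frac{\Delta\rho}{2\rho}-\frac{|\nabla\rho|^2}{4\rho^2}\Big|\le dh^{-2}.
\]
For $u\in H_0^1(\Omega)$ and $w=u/\sqrt\rho$, integration by parts gives
\begin{equation}\label{eq:gs}
\langle\cH_qu,u\rangle=\int|\nabla w|^2\rho .
\end{equation}
In particular, $\lambda_1\ge0$.

Let $w\in C_c^\infty(\Omega)$ and $m(z)=\int w(z+x)g_h(x)\dd x$. The law of total variance gives
\[
\operatorname{Var}_{\rho_i}w=\int\operatorname{Var}_{g_h}w(z+\cdot)\dd\nu_i(z)+\operatorname{Var}_{\nu_i}m .
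\]
By Jensen's inequality, $\int|\nabla m|^2\dd\nu_i\le\int|\nabla w|^2\rho_i$. Therefore
\[
\operatorname{Var}_{\rho_i}w\le\Big(C_gh^2+\frac1{4\gamma}\Big)\int|\nabla w|^2\rho_i\le\frac1{3\gamma}\int|\nabla w|^2\rho_i .
\]
We sum over $i$, use \eqref{eq:gs} and $\int w\rho_i=(u,\xi_i)$, and pass to the limit by density. This gives
\begin{equation}\label{eq:coercive}
\|u\|^2\le\frac1{3\gamma}\langle\cH_qu,u\rangle+\sum_{i=1}^N(u,\xi_i)^2,\qquad u\in H_0^1(\Omega).
\end{equation}
By the min--max principle, $\lambda_{N+1}\ge3\gamma$.

Let $\Sigma_i$ be the support of $\nu_i$, and set
\[
\chi_i=\min\{1,(2-6\dist(x,\Sigma_i)/\delta)_+\}.
\]
The functions $\phi_i=\chi_i\sqrt\rho\in H_0^1(\Omega)$ have disjoint supports, and $\|\phi_i\|^2\ge1-\tau\ge1/2$. The gradient of $\chi_i$ is supported at distance at least $\delta/6$ from every $\Sigma_j$. Hence \eqref{eq:gs} and \eqref{eq:hcond} give
\[
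\langle\cH_q\phi_i,\phi_i\rangle\le36\delta^{-2}N\tau\le\gamma/2\le\gamma\|\phi_i\|^2 .
\]
It follows that $\lambda_N\le\gamma$.

Finally, suppose that $u\in\cE_q$ is orthogonal to all $\xi_i$. Then \eqref{eq:coercive} gives $\|u\|^2\le\frac13\|u\|^2$, so $u=0$. Thus the $N$ functions $\cP_q\xi_i$ span $\cE_q$.\qed

\subsection{Proof of Lemma~\ref{lem:routing}}\label{app:routing}

Write $[n]=\{1,\dots,n\}$. We call the points of $[n]^{d-1}$ \emph{ports}, and we call the last coordinate of $\R^d$ the height.

We first show that every permutation of the ports is a product of $2d-3$ permutations, each of which changes only one fixed coordinate. Let $\pi$ be a permutation of $[n]\times Y$. Form the bipartite multigraph on two copies of $Y$ with an edge from $y$ to $y'$ whenever $\pi(i,y)=(i',y')$. It is $n$-regular, so by K\"onig's theorem it has a proper edge coloring with colors in $[n]$. If $j$ is the color of the edge just described, then
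\[
(i,y)\mapsto(j,y)\mapsto(j,y')\mapsto(i',y')
\]
factors $\pi$ into three permutations. The outer two change only the first coordinate, and the middle one preserves it. Induction on the number of coordinates proves the assertion.

Next we realize one such factor by disjoint paths between heights $0$ and $n+2$. Suppose that it changes the first coordinate. Since $d\ge3$, a second horizontal coordinate is available. If the port $(i,y)$ is sent to $(i',y)$, its path makes the following moves.
\begin{enumerate}
\item Rise to height $i$, and increase the second coordinate by $\frac12$.
\item Change the first coordinate to $i'+\frac12$, and decrease the second coordinate by $\frac12$.
\item Rise to height $n+1$, change the first coordinate to $i'$, and rise to height $n+2$.
\end{enumerate}
Paths with different $y$ are disjoint. For a fixed $y$, the parts outside the original vertical plane lie at different heights. Inside that plane and below height $n+1$, the vertical segments have distinct first coordinates. The final parts are disjoint because the values $i'$ are distinct. By stacking $2d-3$ such pieces, we realize any permutation of the ports by disjoint paths of length $O(n)$ along the edges of the lattice $\frac12\mathbb Z^d$.

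There are $DK=n^{d-1}$ ports. Divide the bottom ports into $K$ segments of $D$ consecutive ports, one segment for each vertex $v$, and let $x_v$ be its first port. Assign the $D$ half-edges at $v$ to these ports. Divide the top ports into adjacent pairs, one pair for each edge, and join each pair by a unit segment. Choose the permutation that sends the two halves of each edge to its pair.

For $e=vv'$, the path $p_e$ runs from $x_v$ along the segment of $v$, goes up, crosses at the top, comes down, and runs along the segment of $v'$ to $x_{v'}$. It has length $O(n)$. Edges without a common vertex give disjoint lattice paths, which are at distance at least $\frac12$. The whole picture lies in a cube of side $O(n)$. Rescaling to the unit cube and parametrizing at constant speed completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

Let $e(S)$ be the number of edges inside a vertex set $S$. The eigenvalue bound gives
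\begin{equation}\label{eq:mixing}
\Big|2e(S)-\frac{D|S|^2}{K}\Big|\le\frac D{40}|S| .
\end{equation}
If $|S|\ge K/4$, then $e(S)\ge\frac9{80}D|S|>\frac D{10}|S|$. Repeatedly delete a vertex with fewer than $D/10$ remaining neighbors. This process cannot remove all edges, so it stops at a core.

If $S$ is a core, then $2e(S)\ge D|S|/10$, and \eqref{eq:mixing} gives $|S|\ge3K/40$. Let $A_S$ be the adjacency matrix of the subgraph induced on $S$. The Laplacian of this subgraph is at least $\frac D{10}I-A_S$. By interlacing, the second largest eigenvalue of $A_S$ is at most $D/40$. So the second smallest eigenvalue of the Laplacian is at least $3D/40\ge1$, which is the stated inequality.\qed

\subsection{Proof of Lemma~\ref{lem:measures}}\label{app:measures}

If $b_e(y)>0$, then $y$ is positive at both ends of $e$. If $b_{e'}(-y)>0$, then $y$ is negative at both ends of $e'$. Such edges have no common vertex, so Lemma~\ref{lem:routing} gives the separation of the supports.

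For $0<\alpha\le1$, let $S_\alpha$ be the largest core contained in $\{v:y_v\ge\alpha\}$. It exists by Lemma~\ref{lem:core}, and it contains $S_1$. An edge $e$ lies in $S_\alpha$ exactly when $b_e(y)\ge\alpha$. With $\mu_S=\sum_{e\subset S}\mu_e$, we therefore have
\begin{equation}\label{eq:cake}
\sum_eb_e(y)\mu_e=\int_0^1\mu_{S_\alpha}\dd\alpha .
\end{equation}

Given $\phi$, let $z_v=\phi(x_v)$, and let $c$ be the mean of $z$ over $S_1$. If $v$ is an end of $e$, then at every point of the path $p_e$,
\begin{equation}\label{eq:edge}
(\phi-z_v)^2\le C_1^2\int|\nabla\phi|^2\dd\mu_e .
\end{equation}
Fix $S=S_\alpha$. Since $S_1\subset S$, we have $|S_1|(c-\bar z_S)^2\le\sum_{v\in S}(z_v-\bar z_S)^2$. Lemma~\ref{lem:core} and \eqref{eq:edge} then give
\[
\sum_{v\in S}(z_v-c)^2\le\Big(1+\frac{|S|}{|S_1|}\Big)\sum_{v\in S}(z_v-\bar z_S)^2\le15C_1^2\int|\nabla\phi|^2\dd\mu_S .
\]
Using \eqref{eq:edge} once more, we obtain
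\[
\int(\phi-c)^2\dd\mu_S\le2C_1^2\int|\nabla\phi|^2\dd\mu_S+2D\sum_{v\in S}(z_v-c)^2\le32DC_1^2\int|\nabla\phi|^2\dd\mu_S .
\]
The number $c$ does not depend on $\alpha$. Integrating in $\alpha$ and using \eqref{eq:cake} proves the Poincar\'e inequality.

It remains to construct the odd map. Let $X$ be the $r$-skeleton of the centrally symmetric polytope
\[
\Big\{y\in[-1,1]^K:\ \sum_vy_v=0\Big\}.
\]
A point of $X$ has at most $r+1\le K/4$ coordinates in $(-1,1)$. Let $K_\pm$ be the numbers of its coordinates equal to $\pm1$. Then $K_++K_-\ge3K/4$ and $|K_+-K_-|\le K/4$. Hence $K_\pm\ge K/4$, and $X\subset\mathcal Y$.

As the $r$-skeleton of a contractible complex, $X$ is $(r-1)$-connected. For $1\le j\le r$, an odd map $S^{j-1}\to X$ therefore extends to the upper hemisphere of $S^j$, and then to all of $S^j$ by oddness. Starting from two opposite vertices, we obtain an odd map $S^r\to X$.\qed

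\subsection{Proof of Lemma~\ref{lem:inverse}}\label{app:inverse}

Let $\varpi=e^{-\dist(x,Z)/s}$, so that $|\nabla\varpi|\le\varpi/s$. Equip $\cE_q$ with the inner product $(u,v)_Z=\int uv\varpi$. Let $G$ be the restriction of $s^2\cH_q$ to $\cE_q$, and let $\kappa$ be its operator norm for this inner product. For $u,v\in\cE_q$, testing with $\varpi v\in H_0^1(\Omega)$ gives
\begin{equation}\label{eq:weighted}
(Gu,v)_Z=s^2\int(\nabla u\cdot\nabla v+quv)\varpi+s^2\int v\,\nabla u\cdot\nabla\varpi .
\end{equation}
Take $v=u$ and use $s^2|q|\le1$. Then
\[
s^2\|\nabla u\|_Z^2\le(\kappa+1)\|u\|_Z^2+s\|\nabla u\|_Z\|u\|_Z,
\]
and consequently
\begin{equation}\label{eq:grad}
s^2\|\nabla u\|_Z^2\le(2\kappa+3)\|u\|_Z^2 .
\end{equation}

Only the last term in \eqref{eq:weighted} fails to be symmetric. By \eqref{eq:grad}, the skew-adjoint part $G_-$ of $G$ has operator norm at most $\sqrt{2\kappa+3}$. The trace of $G^2$ does not depend on the inner product, and it equals $\sum_{j\le N}s^4\lambda_j^2\le C$. Hence, in Hilbert--Schmidt norms,
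\[
\kappa^2\le\|G\|_{\rm HS}^2=\tr G^2+2\|G_-\|_{\rm HS}^2\le C+2N(2\kappa+3).
\]
Thus $\kappa\le C$, and \eqref{eq:grad} completes the proof of the first inequality.

If $\theta$ is small, $\varpi$ varies by a factor of at most $2$ on each cell. The Poincar\'e inequality on the cells then gives
\[
\|u-\Pi u\|_Z\le h\|\nabla u\|_Z\le C\theta\|u\|_Z .
\]
Choosing $C\theta\le1/2$ gives the second inequality.\qed

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

For each slab $S$, choose a smooth function $\chi_S$ with values in $[0,1]$ and support in $S$. We require that $\chi_S=1$ at the points of $S$ whose distance to $Z$ is at least $s$, and that $s|\nabla\chi_S|+s^2|\Delta\chi_S|\le C$. For $v\in\cE_q$ we have $\chi_Sv\in\cD$. The derivatives of $\chi_S$ are supported where the weight is at least $e^{-1}$, so Lemma~\ref{lem:inverse} gives
\begin{equation}\label{eq:comm}
\|\cH_q(\chi_Sv)-\chi_S\cH_qv\|=\|2\nabla\chi_S\cdot\nabla v+v\Delta\chi_S\|\le CB\|v\|_Z .
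\end{equation}

Put $u_0=u$ and $u_j=(\cH_q-\lambda_j)u_{j-1}$ for $1\le j\le N$. Then $u_j\in\cE_q$ and $u_N=0$. By Lemma~\ref{lem:inverse}, $\|u_j\|_Z\le CB^j\|u\|_Z$. Let $\cP^\perp=\mathcal I-\cP_q$. On the range of $\cP^\perp$ we have $\cH_q-\lambda_j\ge\gamma\ge1$. Together with \eqref{eq:comm}, this gives
\[
\|\cP^\perp\chi_Su_{j-1}\|\le\|\cP^\perp(\cH_q-\lambda_j)(\chi_Su_{j-1})\|\le\|\cP^\perp\chi_Su_j\|+CB^j\|u\|_Z .
\]
Summing over $j$ yields $\|\cP^\perp\chi_Su\|\le CB^N\|u\|_Z$ for every slab.

The functions $\chi_Su$ are mutually orthogonal. If $e_1,\dots,e_{N+1}$ are orthonormal, then $\sum_i\|\cP_qe_i\|^2\le N$, so $\|\cP^\perp e_i\|^2\ge1/(N+1)$ for some $i$. Hence all but at most $N$ slabs satisfy
\[
\|\chi_Su\|\le\sqrt{N+1}\,\|\cP^\perp\chi_Su\|\le CB^N\|u\|_Z .
\]
Since $\|(1-\chi_S)u\|_{L^2(S)}\le\sqrt e\,\|u\|_Z$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

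Let $\varrho=\sum_{j\le N}v_j^2$, and write $\varrho(E)=\int_E\varrho$. The total mass is $N$. Let $\chi\ge0$ be bounded and Lipschitz, and put $\chi_{jk}=(\chi v_j,v_k)$. Testing the eigenvalue equation with $\chi^2v_j$ gives
\[
\sum_{k\ge1}(\lambda_k-\lambda_j)\chi_{jk}^2=\int|\nabla\chi|^2v_j^2 .
\]
Sum over $j\le N$. The terms with $k\le N$ cancel in pairs, and we obtain
\[
\int|\nabla\chi|^2\varrho\ge\gamma\sum_{j\le N<k}\chi_{jk}^2=\gamma\Big(\int\chi^2\varrho-\sum_{j,k\le N}\chi_{jk}^2\Big).
\]
The matrix $(\chi_{jk})_{j,k\le N}$ is positive semidefinite, with trace $\int\chi\varrho$. Thus
\[
\sum_{j,k\le N}\chi_{jk}^2\le\Big(\int\chi\varrho\Big)^2\le\varrho(\{\chi>0\})\int\chi^2\varrho .
\]
We conclude that
\begin{equation}\label{eq:hardy}
\int\chi^2\varrho\le\frac2\gamma\int|\nabla\chi|^2\varrho\qquad\text{whenever }\varrho(\{\chi>0\})\le\tfrac12 .
\end{equation}

Tile $\R^d$ by closed cubes $Q$ of side $a$, where $a^2=4\cdot3^dN/\gamma$. Let $A$ be the union of those $Q$ whose concentric triple satisfies $\varrho(3Q)>1/2$. There are at most $2\cdot3^dN$ of them. For each remaining cube, apply \eqref{eq:hardy} to $\chi=(1-\dist(x,Q)/a)_+$. Summing over these cubes gives
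\[
\varrho(\R^d\setminus A)\le\frac{2\cdot3^dN}{\gamma a^2}=\frac12 .
\]
In particular, $A$ is not empty.

The last step is the argument by which a Poincar\'e inequality implies exponential concentration \cite{GM}. Let $m(L)=\varrho(\R^d\setminus A_L)$. Apply \eqref{eq:hardy} to
\[
\chi=\min\big\{1,\tfrac12(\sqrt\gamma\dist(x,A)-L)_+\big\}.
\]
This gives $m(L+2)\le\frac12(m(L)-m(L+2))$, that is, $m(L+2)\le m(L)/3$. Hence $m(L)\le\frac32e^{-L/2}$. Since $u^2\le\|u\|^2\varrho$ pointwise for $u\in\cE_q$, the lemma follows.\qed

\end{document}
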